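\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bB}{\mathbf B}
\newcommand{\bM}{\mathbf M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}
\title{\bfseries Generic Identifiability of Conditional Multidimensional Scaling via Global Rigidity in the Latent Dimension}
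\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional multidimensional scaling explains dissimilarities among $n$ objects by $p$ latent coordinates and an unknown linear transformation of $q$ observed covariates. We study which sets of observed pairs determine both blocks, assuming that $p$ is known and that the coordinates, covariates, and transformation are generic. Once the number of pairs exceeds $pn-\binom{p+1}2$ by more than $\frac52q(p+q)^2$, the model is identified if and only if the graph of observed pairs is globally rigid in $\R^p$. This surplus does not depend on $n$, and its order is optimal for $q\ge3$. Under a degree or girth condition, the same equivalence holds with one pair more than the number of free parameters. For pairs revealed in random order, with $p$ fixed and $q\le n/5$, we locate the moment of identification to within one pair with high probability. We also derive consequences for contaminated data and for an overstated latent dimension.
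\end{abstract}

\section{Introduction}
A full table of dissimilarities grows quadratically with the number of objects, so multidimensional scaling (MDS) is often fitted to a subset of the pairs. Known features of the objects ought to reduce the number of pairs needed. Conditional MDS \citep{bui2023dimension} uses such features through the model
\begin{equation}
d_{ij}^2=\|\mathbf u_i-\mathbf u_j\|_2^2+\|\bB^\top(\mathbf v_i-\mathbf v_j)\|_2^2.
\label{eq:model}
\end{equation}
The covariates $\mathbf v_i\in\R^q$ are observed, while the latent coordinates $\mathbf u_i\in\R^p$ and the matrix $\bB\in\R^{q\times q}$ are estimated. \citet{ling2026robust} and \citet{ling2026smoothed} fit this model with robust losses.

The existing theory concerns descent and stationarity of the fitting algorithms. \citet{ling2026smoothed} exhibits two different parameter values with the same distances and leaves both identification and recovery open. For ordinary MDS, identification from a subset of the pairs is the subject of global rigidity theory \citep{connelly2005,gortler2010}. Applied to the combined configuration, that theory asks for a graph that is globally rigid in $\R^{p+q}$. This takes about $(p+q)n$ pairs and makes no use of the covariates. If $\bB$ were known, global rigidity in $\R^p$ would suffice. The question is where the model with unknown $\bB$ lies between these two requirements.

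We show that, for generic parameters and covariates, it lies at the lower one, up to a number of pairs that does not depend on $n$. Call the number of observed pairs in excess of $pn-\binom{p+1}2$ the \emph{surplus}. Theorem~\ref{thm:main} states that if the surplus exceeds
\begin{equation}
\kappa(p,q)=\tfrac12q^2(q+1)+2(q-1)(p+2)(p+q)\le\tfrac52\,q(p+q)^2,
\label{eq:kappa}
\end{equation}
then the model is identified exactly when the graph is globally rigid in $\R^p$. The additional pairs may be placed anywhere. Counting parameters suggests a surplus of only $q(q+1)/2$, but complete bipartite graphs show that the order in \eqref{eq:kappa} is necessary for $q\ge3$. The parameter count is correct to within one pair for graphs of maximum degree at most $p+q/4$, for graphs of girth greater than $2q$, and, when $\bB$ is restricted to be diagonal, for all graphs. With $p$ fixed and $q\le n/5$, a uniformly random design becomes identifying at about $\frac12\max\{n\log n,\,q^2\}$ pairs.

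The closest earlier work is that of \citet{dewar2024}, whose frameworks with dilation constraints correspond to diagonal $\bB$. They characterize local uniqueness in that case. For global uniqueness they give a stress-rank sufficient condition, a necessary condition, and an inductive family of examples, and they conjecture a characterization when most coordinates are constrained. We use two established tools: the transfer of stresses between equivalent frameworks \citep{connelly2005} and the shared stress kernel \citep{gortler2010}. Differentiating a family of singular forms is a classical device in the study of secant varieties \citep{chiantini2002}. There, too, local uniqueness with one more component is used to prove global uniqueness \citep{casarotti2023}. Our contribution is a dichotomy obtained by differentiating in the covariates, together with a counting argument. Either the two blocks can be separated, or all conditional stresses share a low-rank structure. The second alternative bounds the surplus.

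Section~\ref{sec:model} defines identification and recalls the facts we need from rigidity theory. Section~\ref{sec:separation} proves the dichotomy. Section~\ref{sec:main} contains the main theorem and its sharpness. Section~\ref{sec:consequences} treats random designs, contamination, and an overstated latent dimension. Limitations and conclusions follow.

\section{Model and Equilibrium Stresses}\label{sec:model}
Let $G=(\{1,\ldots,n\},\cP)$ be the graph of observed, or \emph{active}, pairs $k=(i,j)$. Collect the latent coordinates in $\bU\in\R^{n\times p}$ and the covariates in $\bV\in\R^{n\times q}$. Write $\bX=(\bU,\bB)$ and $\bM=\bB\bB^\top$, and let $d_k(\bX)$ be the distance in \eqref{eq:model}.

A second parameter value $\bX'=(\bU',\bB')$ of the same dimensions is \emph{equivalent} to $\bX$ if $d_k(\bX')=d_k(\bX)$ for all $k\in\cP$, with the same covariates. It is \emph{congruent} to $\bX$ if
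\[
\bU'=\bU\mathbf O_1+\one\mathbf c^\top,\qquad \bB'=\bB\mathbf O_2
\]
for orthogonal $\mathbf O_1,\mathbf O_2$ and some $\mathbf c\in\R^p$. The second equation can be solved exactly when $\bM'=\bM$. We call $\bX$ \emph{identified} if every equivalent value is congruent to it. We call $\bM$ \emph{identified} if every equivalent value has $\bM'=\bM$. Set
\[
s=|\cP|-pn+\binom{p+1}2,\qquad Q=\binom{q+1}2,\qquad D=pn-\binom{p+1}2+Q.
\]
Thus $s$ is the surplus and $D$ is the number of free parameters. The inequality $s>Q$ means $|\cP|\ge D+1$.

An array is \emph{generic over} a field $\F\subset\R$ if its entries are algebraically independent over $\F$. It is \emph{generic} if this holds for $\F=\mathbb Q$.

\begin{assumption}[Generic model]\label{ass:generic}
The dimensions satisfy $p,q\ge1$ and $n\ge p+q+1$, and the triple $(\bU,\bV,\bB)$ is generic.
\end{assumption}
Genericity holds with probability one whenever the triple has a joint density, so latent coordinates and covariates may be dependent. Centering either block afterward changes no distance. No genericity is required of a competing value $\bX'$.

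\subsection{Separate blocks and combined distances}
\begin{proposition}[Complete observation]\label{prop:complete}
If $G$ is complete and $[\one,\bU,\bV]$ has full column rank, then $\bX$ is identified. Genericity is not needed.
\end{proposition}
\begin{proof}
Let $\bX'$ be equivalent to $\bX$, and center $\bU$, $\bU'$, and $\bV$. Double centering gives
\[
\bU\bU^\top+\bV\bM\bV^\top=\bU'\bU'^\top+\bV\bM'\bV^\top.
\]
Choose $\bW\in\R^{n\times p}$ with $\bV^\top\bW=0$ and $\bU^\top\bW=\mathbf I$. Multiplication by $\bW$ gives $\bU=\bU'\mathbf O$, where $\mathbf O=\bU'^\top\bW$. Then $\mathbf I=\bW^\top\bU=\mathbf O^\top\mathbf O$. The latent terms therefore cancel, and $\bM'=\bM$.
\end{proof}
The example of \citet[Section~2.1]{ling2026smoothed} violates this rank condition. Under Assumption~\ref{ass:generic} the condition holds, so identifying the two blocks is the same as determining all unobserved distances.

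\subsection{Facts from rigidity theory}
For $\omega\in\R^{\cP}$, let $\Omega$ be the symmetric matrix with off-diagonal entries $-\omega_{ij}$ on active pairs, zero on inactive pairs, and zero row sums. Then
\begin{equation}
\sum_{k\in\cP}\omega_kd_k(\bX)^2=\tr(\bU^\top\Omega\bU)+\tr(\bM\bV^\top\Omega\bV).
\label{eq:energy}
\end{equation}
Such a matrix is an \emph{equilibrium stress} of $\bU$ if $\Omega\bU=0$. From now on, ``stress'' has this meaning and does not refer to a fitting criterion. The stresses form a linear space $\cS$ with a basis over $\mathbb Q(\bU)$. In the coordinates $\omega$, this space is the left kernel of the Jacobian of $\bU\mapsto(\|\mathbf u_i-\mathbf u_j\|^2)_{(i,j)\in\cP}$.

The graph $G$ is \emph{globally rigid in $\R^p$} if the active distances of a generic $\bU$ determine it up to isometry. This property does not depend on the choice of generic $\bU$ \citep{gortler2010}. For $n\ge p+2$ it forces minimum degree at least $p+1$ \citep{hendrickson1992}. In that range it is equivalent to 2-connectivity when $p=1$, and to 3-connectivity with redundant rigidity when $p=2$ \citep{connelly2005,jackson2005}. We use two further facts.
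\begin{enumerate}
\item[(R1)] For generic $\bU$ and $n\ge p+1$, we have $\dim\cS\ge s$. Equality holds if $G$ is globally rigid in $\R^p$ \citep{asimow1978}.
\item[(R2)] Let $f$ be a polynomial map with integer coefficients. If $x$ is generic and $f(x')=f(x)$, then the Jacobians of $f$ at $x$ and $x'$ have the same column space (\citealp{connelly2005}; see also \citealp[Proposition~5.4]{dewar2024}).
\end{enumerate}

\section{Conditional Stresses and Block Separation}\label{sec:separation}
\subsection{A dichotomy for spaces of symmetric matrices}
In this subsection $\cS$ may be any real linear space of symmetric $n\times n$ matrices that has a basis over a field $\F\subset\R$. Let $\bV\in\R^{n\times q}$ be generic over $\F$, and let $\Sym_q$ denote the symmetric $q\times q$ matrices. Define $\phi_\bV:\cS\to\Sym_q$ by $\phi_\bV(\Omega)=\bV^\top\Omega\bV$, and set
\begin{align*}
\cS_\bV&=\ker\phi_\bV,\\
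\cK_\bV&=\{z\in\R^n:\Omega z=0\text{ for all }\Omega\in\cS_\bV\},\\
\cN_\bV&=\{a\in\R^q:\bV a\in\cK_\bV\}.
\end{align*}
When $\cS$ is the stress space, we call the members of $\cS_\bV$ \emph{conditional stresses}.

Gaussian elimination over $\F(\bV)$ gives bases of these three spaces whose entries are rational functions of $\bV$. By genericity, every expression that vanishes during the elimination vanishes identically, and the pivots remain nonzero near $\bV$. The same formulas therefore give bases at all nearby matrices. In particular, any member of one of the three spaces extends to a smooth family of members as $\bV$ is perturbed. A dot denotes the derivative of such a family at $t=0$.

\begin{lemma}[Separation]\label{lem:separation}
If $\cN_\bV=\{0\}$, then $\phi_\bV$ is onto $\Sym_q$, and
\[
z^\top\Omega z=0\qquad\text{for all }\Omega\in\cS\text{ and }z\in\cK_\bV.
\]
\end{lemma}
\begin{proof}
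Fix $z\in\cK_\bV$ and $\mathbf S\in\Sym_q$. Let $\Omega_1,\ldots,\Omega_r$ be a basis of $\cS_\bV$. The matrices $\Omega_l\bV$ have no common null vector, so the matrix obtained by stacking them has a left inverse. Hence there are $\bW_l\in\R^{n\times q}$ with
\[
\sum_l\bW_l^\top\Omega_l\bV=-\tfrac12\mathbf S.
\]
For each $l$, extend $\Omega_l$ and $z$ to smooth families $\Omega_l(t)\in\cS_{\bV+t\bW_l}$ and $z_l(t)\in\cK_{\bV+t\bW_l}$. Differentiating their defining equations gives
\[
\bV^\top\dot\Omega_l\bV=-\bW_l^\top\Omega_l\bV-\bV^\top\Omega_l\bW_l,
\qquad
\dot\Omega_lz+\Omega_l\dot z_l=0.
\]
Since $z^\top\Omega_l=0$, the second equation yields $z^\top\dot\Omega_lz=0$. Thus $\Psi=\sum_l\dot\Omega_l\in\cS$ satisfies $\phi_\bV(\Psi)=\mathbf S$ and $z^\top\Psi z=0$. This proves surjectivity. Given $\Omega\in\cS$, take $\mathbf S=\phi_\bV(\Omega)$. Then $\Omega-\Psi$ lies in $\cS_\bV$ and annihilates $z$, so $z^\top\Omega z=0$.
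\end{proof}

\begin{lemma}[Common low-rank structure]\label{lem:structure}
If $\cN_\bV\ne\{0\}$, then there is a subspace $\cY\subset\R^n$ of codimension at most $q-1$ such that
\[
\cR=\operatorname{span}\{\Omega x:\Omega\in\cS_\bV,\ x\in\cY\}
\]
has dimension at most $q-1$. Moreover, every $\Omega\in\cS_\bV$ satisfies
\begin{equation}
\rank\Omega\le2\rank(\Omega\bV)\le2q-2.
\label{eq:rank}
\end{equation}
\end{lemma}
\begin{proof}
Choose $a\in\cN_\bV$ and $b\in\R^q$ with $b^\top a=1$. Extend $a$ to a smooth family $a(\bV')\in\cN_{\bV'}$, rescaled so that $b^\top a(\bV')=1$. For $x\in\R^n$, let $\alpha(x)$ be the derivative of this family at $\bV$ in the direction $xb^\top$. The map $\alpha$ is linear with values in $b^\perp$. Hence $\cY=\ker\alpha$ has codimension at most $q-1$.

The linear map $\Psi\mapsto\Psi\bV a$ on $\cS$ vanishes on $\ker\phi_\bV$. There is therefore a linear map $\Lambda:\Sym_q\to\R^n$ with
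\[
\Psi\bV a=\Lambda(\bV^\top\Psi\bV)\qquad\text{for all }\Psi\in\cS.
\]
Fix $\Omega\in\cS_\bV$ and $x\in\R^n$. Put $g=\bV^\top\Omega x$ and $\bV(t)=\bV+txb^\top$, and extend $\Omega$ to $\Omega(t)\in\cS_{\bV(t)}$. Differentiating $\bV(t)^\top\Omega(t)\bV(t)=0$ and $\Omega(t)\bV(t)a(\bV(t))=0$ gives
\[
\bV^\top\dot\Omega\bV=-(bg^\top+gb^\top),
\qquad
\dot\Omega\bV a+\Omega x+\Omega\bV\alpha(x)=0.
\]
Consequently,
\begin{equation}
\Omega x+\Omega\bV\alpha(x)=\Lambda(bg^\top+gb^\top).
\label{eq:key}
\end{equation}
We have $a^\top g=0$ because $\Omega\bV a=0$. For $x\in\cY$, equation~\eqref{eq:key} places $\Omega x$ in the image of $a^\perp$ under $g\mapsto\Lambda(bg^\top+gb^\top)$. This image does not depend on $\Omega$ and has dimension at most $q-1$.

Finally, let $r=\rank(\Omega\bV)$, which is at most $q-1$. The condition $g=0$ defines a subspace of codimension $r$ in $\R^n$. By \eqref{eq:key}, $\Omega$ maps this subspace into the column space of $\Omega\bV$. Hence $\rank\Omega\le2r$.
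\end{proof}

\subsection{A rank test for the covariate block}
We return to the stress space $\cS$ of $\bU$, with $\F=\mathbb Q(\bU)$.

\begin{theorem}[Identification of the covariate block]\label{thm:test}
Under Assumption~\ref{ass:generic}, the following statements hold for every graph $G$.
\begin{enumerate}
\item[(i)] If $\cN_\bV=\{0\}$, then $\bM$ is identified.
\item[(ii)] If $\phi_\bV$ is not onto, then $\bM$ is not identified.
\item[(iii)] If $\phi_{[\bV,y]}$ is onto $\Sym_{q+1}$ for some $y\in\R^n$, then $\cN_\bV=\{0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\bX'$ be equivalent to $\bX$. Apply (R2) to the map $(\bX,\bV)\mapsto((d_k^2)_{k\in\cP},\bV)$, and consider the vectors in the column space whose $\bV$-component is zero. It follows that the Jacobians of $(d_k^2)_{k\in\cP}$ with respect to $\bX$ have the same column space at $\bX$ and $\bX'$. If $\Omega\in\cS_\bV$, then the gradient of \eqref{eq:energy} vanishes at $\bX$. It therefore vanishes at $\bX'$, and so $\Omega\bU'=0$. Thus the columns of $\bU'$ lie in $\cK_\bV$.

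Lemma~\ref{lem:separation} now gives $\tr(\bU'^\top\Omega\bU')=0$ for every $\Omega\in\cS$, conditional or not. Comparing \eqref{eq:energy} at $\bX$ and $\bX'$ yields
\begin{equation}
\tr\{(\bM'-\bM)\bV^\top\Omega\bV\}=0\qquad\text{for all }\Omega\in\cS.
\label{eq:compare}
\end{equation}
Since $\phi_\bV$ is onto, $\bM'=\bM$.

(ii) Choose a nonzero $\mathbf S\in\Sym_q$ orthogonal to the range of $\phi_\bV$. The vector with entries $(\mathbf v_i-\mathbf v_j)^\top\mathbf S(\mathbf v_i-\mathbf v_j)$ is orthogonal to all stresses. It therefore lies in the column space of the Jacobian with respect to $\bU$. As $\bB$ is invertible, the Jacobian with respect to $\bX$ has a null vector along which $\bM$ has derivative $\mathbf S$. By genericity this Jacobian has constant rank near $\bX$. The equivalent values near $\bX$ thus form a manifold tangent to its kernel, and $\bM$ is not constant on this manifold.

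(iii) Given $a\ne0$, surjectivity provides $\Omega\in\cS$ with $\bV^\top\Omega\bV=0$ and $\bV^\top\Omega y=a$. Then $y^\top\Omega\bV a=\|a\|^2\ne0$, so $a\notin\cN_\bV$.
\end{proof}
For given $G$ and $p$, let $q_0$ be the largest number of generic covariates for which $\phi_\bV$ is onto. The matrix $\bM$ is identified when $q<q_0$ and is not identified when $q>q_0$. A rank computation thus decides every value of $q$ except possibly one.

\section{Identification by Global Rigidity}\label{sec:main}
\subsection{The stress count and the main theorem}
For an arbitrary space of matrices, Lemma~\ref{lem:structure} gives no bound on $\dim\cS$ independent of $n$. For example, the matrices $zw^\top+wz^\top$, with $z\ne0$ fixed and $w$ free, form an $n$-dimensional space with $\cN_\bV\ne\{0\}$ whenever $q\ge2$. The next result shows that a generic stress space cannot behave in this way.

\begin{theorem}[Bounded stress count]\label{thm:count}
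Under Assumption~\ref{ass:generic}, if $\cN_\bV\ne\{0\}$, then $\dim\cS\le\kappa(p,q)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the graph is sparse.} Suppose that a subgraph on $n'$ vertices has more than $(p+q)n'$ edges. Choose $y$ so that $\widehat\bV=[\bV,y]$ is generic over $\F$. Fix a nonzero $h\in\mathbb Q^{q+1}$, and let the columns of $\mathbf A$ be a rational basis of $h^\perp$. For $\omega$ supported on the subgraph, the system $\Omega[\bU,\widehat\bV\mathbf A]=0$ has more unknowns than nontrivial equations. It has a nonzero solution $\Omega\in\cS$ with entries in $\F(\widehat\bV\mathbf A)$. The vector $\widehat\bV h$ is generic over that field, so $h^\top\widehat\bV^\top\Omega\widehat\bV h\ne0$. Hence $\widehat\bV^\top\Omega\widehat\bV$ is a nonzero multiple of $hh^\top$. These matrices span $\Sym_{q+1}$ as $h$ varies, which contradicts Theorem~\ref{thm:test}(iii).

Every subgraph therefore has a vertex of degree at most $L=2(p+q)$. By removing such vertices one at a time, we may number the objects so that the set $P_j$ of neighbors of $j$ that precede $j$ satisfies $|P_j|\le L$ for all $j$.

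\emph{Step 2: subgraphs with few stresses.} Take $\cY$ and $\cR$ from Lemma~\ref{lem:structure}. For a vertex set $T$, let $\cR(T)$ consist of the vectors in $\cR$ supported on $T$. Every vector in $\cR$ is orthogonal to the columns of $[\one,\bU]$, and any $p+1$ latent points are affinely independent. Thus
\begin{equation}
\cR(T)=\{0\}\qquad\text{whenever }|T|\le p+1.
\label{eq:small}
\end{equation}
Call $j$ \emph{regular} if some vector in $\cY$ has its first nonzero entry at $j$, and no vector in $\cR$ has its last nonzero entry at $j$. By echelon form, the first condition holds at exactly $\dim\cY$ indices and the second fails at exactly $\dim\cR$ indices. At most $2(q-1)$ vertices are not regular.

Let $J$ be a set of regular vertices. For each $j\in J$, choose $T_j\subset P_j$ with $\cR(T_j)=\{0\}$. Let $H$ be the subgraph that joins each $j\in J$ to the members of $T_j$, and let $\cS(H)$ be the space of stresses supported on $H$. We claim that
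\begin{equation}
\dim\cS(H)\le Q.
\label{eq:claim}
\end{equation}
Otherwise $\cS(H)$ contains a nonzero $\Omega\in\ker\phi_\bV$. Let $j$ index its last nonzero column. By symmetry, the entries of this column after position $j$ vanish. The column sums to zero, so it has a nonzero entry before position $j$. Hence $j\in J$, and $\Omega e_j$ is supported on $T_j\cup\{j\}$. Choose $x\in\cY$ whose first nonzero entry is $x_j$. Then $\Omega x=x_j\Omega e_j$, so $\Omega e_j\in\cR$. Regularity forces the $j$th entry of this vector to vanish. Thus $\Omega e_j\in\cR(T_j)=\{0\}$, a contradiction.

\emph{Step 3: deleting edges.} For regular $j$, put $\nu_j=\dim\cR(P_j)\le q-1$. Removing from $P_j$ the $\nu_j$ pivot positions of an echelon basis of $\cR(P_j)$ leaves a set $T_j$ with $\cR(T_j)=\{0\}$. Apply \eqref{eq:claim} with $J$ equal to the set of all regular vertices. Deleting an edge lowers the dimension of the stress space by at most one, so
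\begin{equation}
\dim\cS\le Q+2(q-1)L+\sum_{j\text{ regular}}\nu_j.
\label{eq:deletion}
\end{equation}

\emph{Step 4: bounding the sum.} Scan the regular vertices with $\nu_j\ge1$ in nonincreasing order of $\nu_j$. Select $j$ if $P_j$ has at most $p$ elements in the union of the sets $P_i$ of the vertices selected earlier. By \eqref{eq:small}, the space $\cR(P_j)$ of a selected vertex meets the sum of the earlier selected spaces only in zero. The sum of all selected spaces is therefore direct, and
\begin{equation}
\sum_{j\text{ selected}}\nu_j\le\dim\cR\le q-1.
\label{eq:selected}
\end{equation}
For $1\le l\le q-1$, let $J_l$ be the set of regular vertices with $\nu_j\ge l$. Let $A_l$ be the union of the sets $P_j$ over the selected $j\in J_l$. Every $j\in J_l$ has $|P_j\cap A_l|\ge p+1$. For a selected vertex this follows from \eqref{eq:small}. For any other vertex it follows from the selection rule and the scanning order.

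For each $j\in J_l$, choose a new set $T_j\subset P_j\cap A_l$ of size $p+1$. By \eqref{eq:small}, the bound \eqref{eq:claim} applies. The resulting subgraph has $(p+1)|J_l|$ edges, which are distinct because each is assigned to its later endpoint. It has at most $|J_l|+|A_l|$ nonisolated vertices, each contributing $p$ equilibrium equations. Hence
\[
Q\ge(p+1)|J_l|-p(|J_l|+|A_l|)=|J_l|-p|A_l|.
\]
A selected vertex $j$ contributes at most $L$ elements to each of $A_1,\ldots,A_{\nu_j}$. By \eqref{eq:selected}, $\sum_l|A_l|\le(q-1)L$, and therefore
\[
\sum_{j\text{ regular}}\nu_j=\sum_{l=1}^{q-1}|J_l|\le(q-1)(Q+pL).
\]
Substitution in \eqref{eq:deletion} gives $\dim\cS\le qQ+(q-1)(p+2)L=\kappa(p,q)$.
\end{proof}

\begin{theorem}[Identification by global rigidity]\label{thm:main}
Let Assumption~\ref{ass:generic} hold. If $\bX$ is identified, then $G$ is globally rigid in $\R^p$ and $s\ge Q$. Conversely, suppose that at least one of the following conditions holds:
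\begin{enumerate}
\item[(a)] $s>\kappa(p,q)$;
\item[(b)] $s>Q$ and every vertex has degree at most $p+q/4$;
\item[(c)] $s>Q$ and $G$ has no cycle of length at most $2q$.
\end{enumerate}
Then $\bM$ is identified, and $\bX$ is identified if and only if $G$ is globally rigid in $\R^p$.
\end{theorem}
\begin{proof}
A value with $\bM'=\bM$ is equivalent to $\bX$ exactly when $\bU'$ and $\bU$ have the same active distances. Thus $\bX$ is identified if and only if $\bM$ is identified and $G$ is globally rigid in $\R^p$. In that case, (R1) and Theorem~\ref{thm:test}(ii) give $s=\dim\cS\ge Q$.

By Theorem~\ref{thm:test}(i), it remains to derive a contradiction from $\cN_\bV\ne\{0\}$ under each condition. Under (a), this follows from (R1) and Theorem~\ref{thm:count}. Under (b) or (c), we have $\dim\cS>Q$. There is then a nonzero $\Omega\in\cS_\bV$ with entries in $\F(\bV)$. Put $r=\rank(\Omega\bV)$, so that $1\le r\le q-1$ by \eqref{eq:rank}.

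Assume (b), and regard $\Omega$ as a rational function of the covariate matrix. Its rank is constant near $\bV$. Choose an index set $I$ of size $\rank\Omega\le2r$ for which the principal submatrix $\Omega_{II}$ is invertible. Near $\bV$,
\[
\Omega=\Omega_{\cdot I}\,\Omega_{II}^{-1}\,\Omega_{\cdot I}^\top,
\]
so $\Omega$ is a smooth function of its columns indexed by $I$. A nonzero column $i$ is supported on $i$ and its neighbors, and it is orthogonal to $[\one,\bU]$. It therefore lies in a fixed space of dimension $\deg(i)-p\le q/4$. The derivative of $\bV\mapsto\Omega$ consequently has rank at most $rq/2$. On the other hand, its value $\dot\Omega$ in a direction $\bW$ satisfies
\[
\bV^\top\dot\Omega\bV=-\bW^\top\Omega\bV-\bV^\top\Omega\bW.
\]
As $\bW$ varies, the right side ranges over all quadratic forms on $\R^q$ that vanish on $\ker(\Omega\bV)$. They form a space of dimension $r(2q-r+1)/2>rq/2$, a contradiction.

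Assume (c). The edges on which $\Omega$ is nonzero form a graph with no vertex of degree one, because the latent points are distinct. A shortest cycle in that graph has no chord and has length at least $2q+1$. On $2q$ consecutive vertices of this cycle, $\Omega$ is tridiagonal with nonzero entries next to the diagonal. Its rank is therefore at least $2q-1$, contrary to \eqref{eq:rank}.
\end{proof}
For $p\le2$, the criterion is purely combinatorial, however large $q$ is. For example, with one latent coordinate and more than $n-1+\kappa(1,q)$ active pairs, the model is identified exactly when $G$ is 2-connected. For $q=1$ we have $\kappa=Q=1$, so only the graphs with $s=1$ remain undecided.

\subsection{Sharpness of the surplus}
\begin{theorem}[Order of the necessary surplus]\label{thm:sharp}
For every $p\ge1$ and $q\ge3$, there is a graph on $n\ge p+q+1$ vertices that is globally rigid in $\R^p$, has surplus
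\[
s\ge q(p+q)^2/66,
\]
and does not identify $\bM$ for any generic $(\bU,\bV,\bB)$.
\end{theorem}
\begin{proof}
Put $h=\lfloor q/3\rfloor$ and $Q'=\binom{q-h+1}2$. Then $Q'\ge2q^2/9+q/3\ge q$ and $Q'-h-1\ge q^2/9\ge1$. Let $G$ be the complete bipartite graph with parts $I$ and $J$ of sizes
\[
|I|=p+1+h,\qquad |J|=\binom{p+1}2+Q'-h-1.
\]
Thus $n=\binom{p+2}2+Q'-1\ge p+q+1$. A complete bipartite graph is globally rigid in $\R^p$ if both parts have at least $p+1$ vertices and $n\ge\binom{p+2}2+1$ \citep{connelly2021}. These conditions hold here. Direct calculation gives
\[
s=h\binom p2+(h+1)(Q'-h-1)
\ge q\left\{\frac{(p-1)^2}{10}+\frac{q^2}{27}\right\}
\ge\frac{q(p+q-1)^2}{37}\ge\frac{q(p+q)^2}{66}.
\]
We used $h\ge q/5$, $h+1\ge q/3$, the Cauchy--Schwarz inequality, and $p+q\ge4$.

Write $\hat u_i=(1,\mathbf u_i^\top)^\top$. Every stress satisfies $\sum_j\Omega_{ij}\hat u_j=0$ for each $i$. Multiply by $\hat u_i^\top$ and sum over each part. The two cross terms are transposes of each other, which gives the identity of \citet{bolker1980},
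\[
\sum_{i\in I}\Omega_{ii}\hat u_i\hat u_i^\top=\sum_{j\in J}\Omega_{jj}\hat u_j\hat u_j^\top.
\]
The matrices $\hat u_i\hat u_i^\top$ span $\Sym_{p+1}$ by genericity. The diagonals of the stresses therefore lie in a space of dimension $n-\binom{p+2}2=Q'-1$.

Since $|I|=p+1+h$, there is a subspace $\mathcal E\subset\R^q$ of dimension $q-h$ such that, for $a\in\mathcal E$, the vector $\bV a$ agrees on $I$ with a combination of the columns of $[\one,\bU]$. Let $w(a)$ be the difference of these two vectors. It vanishes on $I$, and $J$ contains no edge, so
\[
a^\top\bV^\top\Omega\bV a=w(a)^\top\Omega w(a)=\sum_{j\in J}\Omega_{jj}w_j(a)^2.
\]
The restriction of $\phi_\bV(\Omega)$ to $\mathcal E$ thus depends only on the diagonal of $\Omega$. These restrictions cannot fill the $Q'$-dimensional space of quadratic forms on $\mathcal E$. Theorem~\ref{thm:test}(ii) completes the proof.
\end{proof}
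For instance, with $p=4$ and $q=3$ the graph is $K_{6,11}$. It is globally rigid in $\R^4$ and has 66 pairs for 64 free parameters, yet it does not identify $\bM$.

\subsection{Diagonal transformations}
\citet[Remark~3]{bui2023dimension} also considers diagonal $\bB$. This is the setting of \citet{dewar2024}, with their $(d,k)$ equal to $(p+q,q)$. Here the bipartite obstruction disappears.

\begin{theorem}[Diagonal model]\label{thm:diagonal}
Restrict $\bB$ and every competitor $\bB'$ to diagonal matrices. Let Assumption~\ref{ass:generic} hold with the diagonal of $\bB$ in place of $\bB$. If $s\ge q+1$, then $\bM$ is identified, and $\bX$ is identified if and only if $G$ is globally rigid in $\R^p$.
\end{theorem}
\begin{proof}
Let $y_1,\ldots,y_q$ be the columns of $\bV$, and let $\cS_0$ consist of the stresses with $y_l^\top\Omega y_l=0$ for every $l$. By (R1), $\cS_0\ne\{0\}$. For $\Omega\in\cS_0$, the gradient of \eqref{eq:energy} in the diagonal model vanishes at $\bX$. As in Theorem~\ref{thm:test}(i), (R2) shows that $\Omega\bU'=0$ for every equivalent $\bX'$.

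Fix $l$, and let $\mathcal T$ consist of the stresses with $y_j^\top\Omega y_j=0$ for all $j\ne l$. This space has a basis over the field generated by $\bU$ and the columns $y_j$ with $j\ne l$. The column $y_l$ is generic over that field, and $\mathcal T_{y_l}=\cS_0$. Apply the two lemmas to $\mathcal T$ and the single column $y_l$. The hypothesis of Lemma~\ref{lem:structure} would force $\cS_0=\{0\}$ by \eqref{eq:rank}. Hence Lemma~\ref{lem:separation} applies. It gives $\Omega\in\mathcal T$ with $y_l^\top\Omega y_l=1$ and $\tr(\bU'^\top\Omega\bU')=0$. Comparing \eqref{eq:energy} at $\bX$ and $\bX'$ yields $M'_{ll}=M_{ll}$. The assertion about $\bX$ follows as in Theorem~\ref{thm:main}.
\end{proof}
For noncomplete graphs, \citet[Theorem~4.3 and Proposition~5.11]{dewar2024} show that $s\ge q$ and global rigidity in $\R^p$ are necessary. Their global problem is therefore reduced to ordinary global rigidity, in every dimension, except at the single value $s=q$.

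\section{Consequences for Design and Estimation}\label{sec:consequences}
\subsection{Random active pairs}
Reveal the $\binom n2$ pairs in uniformly random order, and let $G_m$ consist of the first $m$. Let $m_0$ be the first time at which the minimum degree reaches $p+1$. Let $m_\ast$ be the first time at which $\bX$ is identified.

\begin{theorem}[Moment of identification]\label{thm:random}
Fix $p\ge1$, let $q=q(n)$ satisfy $1\le q\le n/5$, and let Assumption~\ref{ass:generic} hold. With probability tending to one as $n\to\infty$,
\[
\max\{m_0,D\}\le m_\ast\le\max\{m_0,D+1\}.
\]
In particular, $2m_\ast/\max\{n\log n,\,q^2\}\to1$ in probability.
\end{theorem}
\begin{proof}
The lower bound follows from the necessary conditions in Theorem~\ref{thm:main}. For fixed $p$, we have $2m_0/(n\log n)\to1$ in probability \citep{erdos1961}. Moreover, $G_{m_0}$ is globally rigid in $\R^p$ with probability tending to one \citep{lew2023}. Global rigidity and identification of $\bM$ both persist when pairs are added. It is thus enough to show that $G_{m_0}$ or $G_{D+1}$ identifies $\bM$.

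If $q\le n^{1/4}$, then $\kappa(p,q)=O(n^{3/4})$, whereas the surplus of $G_{m_0}$ is of order $n\log n$. Condition (a) applies with probability tending to one.

If $q>n^{1/4}$, consider $G_{D+1}$, whose surplus is $Q+1$. Each degree is hypergeometric with mean $2(D+1)/n\le q/5+O(1)$. By the Chernoff bound for this distribution \citep[Theorem~2.10]{janson2000}, it exceeds $q/4$ with probability at most $e^{-cq}$ for an absolute $c>0$ and all large $n$. A union bound shows that condition (b) applies with probability tending to one.
\end{proof}
When $q^2=o(n\log n)$, the model is identified, with high probability, at the very pair at which it would be identified if $\bB$ were known. For $q$ near $\sqrt n$ this takes about $\frac12n\log n$ pairs. Ordinary MDS in dimension $p+q$ needs at least about $n^{3/2}$.

\subsection{Noise and contaminated dissimilarities}
Let $\delta_k$ be the observed dissimilarities and $w_k>0$ the weights. With $\rho_\varepsilon(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon$, $\varepsilon>0$, and an integer $t\ge0$, define the trimmed criterion
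\[
\sigma_{\varepsilon,t}(\bX')=\min_{F\subset\cP,\ |F|\le t}\ \sum_{k\in\cP\setminus F}w_k\rho_\varepsilon\bigl(\delta_k-d_k(\bX')\bigr).
\]
The case $t=0$ is the smoothed least-absolute criterion of \citet{ling2026smoothed}. Write $\operatorname{dist}(\bX',\bX)$ for the Frobenius distance from $\bX'$ to the congruence class of $\bX$. The usual minimum-distance argument from coding theory turns Theorem~\ref{thm:main} into an exact condition for tolerating $t$ arbitrary errors.

\begin{theorem}[Exact contamination tolerance]\label{thm:robust}
Let Assumption~\ref{ass:generic} hold, together with one of the conditions (a)--(c) with $s-2t$ in place of $s$.
\begin{enumerate}
\item[(i)] Suppose that $G$ remains globally rigid in $\R^p$ after the deletion of any $2t$ or fewer edges. There is a constant $C$, independent of $\varepsilon$ and of the data, with the following property. If $|\delta_k-d_k(\bX)|\le\eta$ for all but at most $t$ active pairs, then every global minimizer $\widehat\bX$ of $\sigma_{\varepsilon,t}$ satisfies $\operatorname{dist}(\widehat\bX,\bX)\le C\eta$.
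\item[(ii)] Otherwise there are a value $\bX'$ not congruent to $\bX$ and a data vector that differs from the active distances of each of $\bX$ and $\bX'$ in at most $t$ entries.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $H$ be obtained from $G$ by deleting at most $2t$ edges. By Theorem~\ref{thm:main}, $H$ identifies $\bX$. We first show that
\begin{equation}
\operatorname{dist}(\bX',\bX)\le C_H\max_{k\in H}|d_k(\bX')-d_k(\bX)|\qquad\text{for all }\bX'.
\label{eq:lipschitz}
\end{equation}
If this fails, there is a sequence $\bX_l$ along which the maximum divided by $\operatorname{dist}(\bX_l,\bX)$ tends to zero. Center the latent blocks, and align each $\bX_l$ so that $\operatorname{dist}(\bX_l,\bX)=\|\bX_l-\bX\|_F$. Since $H$ is connected and the covariate differences span $\R^q$, the function $\max_{k\in H}d_k$ is a norm on centered values. The sequence is therefore bounded. Its accumulation points are equivalent to $\bX$ on $H$, hence congruent to $\bX$, so $\bX_l\to\bX$.

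A subsequence of the normalized differences converges to a unit vector. This vector is orthogonal to the congruence class at $\bX$ and lies in the kernel of the Jacobian of $(d_k)_{k\in H}$. The Jacobian has constant rank near $\bX$, so its kernel is the tangent space of the set of equivalent values. That set is the congruence class. This contradiction proves \eqref{eq:lipschitz}.

Put $\lambda=\sum_kw_k/\min_kw_k\ge1$, and compare $\sigma_{\varepsilon,t}$ at $\widehat\bX$ and $\bX$. Every residual retained at $\widehat\bX$ has loss at most $\lambda\rho_\varepsilon(\eta)$. By convexity this is at most $\rho_\varepsilon(\lambda\eta)$, so the residual is at most $\lambda\eta$ in absolute value. Hence $|d_k(\widehat\bX)-d_k(\bX)|\le(1+\lambda)\eta$ outside a set of at most $2t$ pairs. Take $C=(1+\lambda)\max_HC_H$.

(ii) There are a set $F$ with $|F|\le2t$ and a noncongruent $\bX'=(\bU',\bB)$ whose active distances agree with those of $\bX$ outside $F$. Split $F$ into two sets of size at most $t$. Use the distances of $\bX'$ on the first set and those of $\bX$ on all other pairs.
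\end{proof}
Minimizers exist in part (i) because the criterion is continuous and coercive on centered values. The bound does not depend on the sizes of the $t$ gross errors, and it gives exact recovery when $\eta=0$.

\subsection{An overstated latent dimension}
\begin{proposition}[Cost of one additional latent coordinate]\label{prop:over}
Let Assumption~\ref{ass:generic} hold with $n\ge p+q+2$. Suppose that every fit with $p+1$ latent coordinates that reproduces the active distances of $\bX$ reproduces all its distances. Then $G$ is $(p+q+1)$-connected, and so $|\cP|\ge(p+q+1)n/2$.
\end{proposition}
\begin{proof}
We adapt the reflection argument of \citet{hendrickson1992}. Suppose that removing at most $p+q$ vertices splits the rest into nonempty sets $I$ and $J$ with no edge between them. The rows of $\bZ=[\bU,\bV\bB]$ are in general position in $\R^{p+q}$. Some affine hyperplane, with unit normal $\mathbf n$, therefore contains the removed points and no others. Reflecting the points of $I$ in this hyperplane preserves all active distances and changes those between $I$ and $J$.

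The new configuration has the form $\bZ'=\bZ+x\mathbf n^\top$ with $x\in\R^n$. Choose an orthonormal basis of $\R^{p+q}$ whose last $q-1$ vectors lie in $(\{0\}\times\R^q)\cap\mathbf n^\perp$. In this basis, the last $q-1$ columns of $\bZ'$ lie in the column space of $\bV$. Thus $\bZ'$ is a fit with $p+1$ latent coordinates and a transformation having one zero column. This contradicts the hypothesis.
\end{proof}
Additional coordinates can remove spurious local minima in ordinary distance fitting \citep{criscitiello2025}. In the unpenalized conditional model, a single additional coordinate restores a requirement of order $qn$ pairs.

\section{Discussion}
The two blocks place different demands on the design. The latent block needs global rigidity in its own dimension, a condition that involves every object. The covariate block needs only sufficiently many stresses, and they may be confined to a small part of the graph. Connectivity and covariate rank make the majorization updates well defined, but they imply neither requirement.

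Some cases remain undecided. Theorem~\ref{thm:main} does not settle globally rigid graphs with exactly $D$ pairs, which accounts for the one-pair gap in Theorem~\ref{thm:random}. For general graphs with $Q<s\le\kappa(p,q)$, the answer can depend on more than the surplus, and one must use the rank test of Theorem~\ref{thm:test}. Theorem~\ref{thm:sharp} determines the order of $\kappa$ for $q\ge3$, but not its constant.

Genericity excludes binary covariates and factorial designs, for which only Proposition~\ref{prop:complete} applies. The constant in Theorem~\ref{thm:robust} depends on the design and the true parameters, and it may be large near degenerate configurations. That theorem concerns global minimizers and does not assert that a particular algorithm finds them.

\section{Conclusion}
For generic parameters and covariates and a known latent dimension, conditional MDS is identified by the same graphs as ordinary MDS in that dimension, once the surplus exceeds a bound of order $q(p+q)^2$. This order is optimal for $q\ge3$. The covariates therefore add a number of pairs that does not grow with the number of objects. The criterion yields a sharp threshold for random designs and an exact condition for tolerating contaminated pairs. Discrete covariates, quantitative stability, and efficient recovery at these sample sizes remain open.

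\end{document}
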